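# Plurality or Dictatorship: The Limits of Strategyproof Voting under Top-Choice Correlated Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern, Li, and Procaccia showed that plurality escapes the Gibbard–Satterthwaite Theorem when voters hold *top-choice correlated* beliefs, and left open whether another reasonable rule does as well. We answer this question for that class of beliefs, for all $n\ge3$ voters and $m\ge 3$ candidates. An onto rule that is either deterministic or positively responsive is Bayesian incentive compatible for the whole class if and only if it is a dictatorship or plurality with a quorum and a default outcome. No symmetry is assumed, and if the rule is also neutral, only dictatorships and plurality remain. For arbitrary randomized rules we prove a statistical lower bound. In the Mallows, Plackett–Luce, and Thurstone–Mosteller models with a uniformly random ground truth, every rule that is incentive compatible for the class misses the best candidate at least $1/(m+1)$ times as often as plurality. If the rule is unanimous, it misses at least as often as plurality.

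## 1 Introduction

The Gibbard–Satterthwaite Theorem [4, 15] says that, with three or more candidates, the only deterministic onto rules that are strategyproof are dictatorships. A Bayesian voter, however, only needs honesty to be optimal in expectation. The resulting notion is *ordinal Bayesian incentive compatibility (OBIC)*, and its strength depends on which beliefs voters may hold.

Halpern, Li, and Procaccia [7] found a broad class of beliefs under which plurality is OBIC. These *top-choice correlated* beliefs say that, other things being equal, a voter's own favorite is the more likely of two candidates to have the higher number of first places. The class contains their beliefs derived from three standard noise models. They also showed that several competitors fail. With three candidates, these include every other scoring rule in large electorates, as well as Copeland and maximin in computed examples.

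This leaves a large space of rules unexamined, and they note that some reasonable rule might match plurality's guarantee while having further virtues. Could such a rule make use of the full rankings? Could it be much better at finding the best candidate? Could it avoid randomization?

**Our contributions.** Call a rule *TC-OBIC* if it is OBIC for all top-choice correlated beliefs. Throughout, $m,n\ge3$. We first observe that plurality stays TC-OBIC if the leader must reach a quorum, failing which a default is chosen (Theorem 1).

Next, we show that every unanimous TC-OBIC rule, randomized or not, ignores everything except first choices (Theorem 2). A quantitative version needs no axiom besides TC-OBIC. In each of the three noise models, with a uniform ground truth, no such rule improves on plurality's error probability by more than a factor of $m+1$ (Theorem 3).

Our main result is an exact classification (Theorem 4). Among onto rules that are deterministic or positively responsive, the TC-OBIC rules are precisely the dictatorships and the quorum rules. In particular, plurality is the only TC-OBIC rule that is onto, responsive, neutral, and nondictatorial. Anonymity, the use of first choices, and uniform tie-breaking are all conclusions of the theorem.

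Finally, we show that these results survive if voters must share a common prior. We also show that, for $n\ge4$, plurality with a fixed tie-breaking order fails even under some Mallows beliefs.

**Related work.** Besides [7], the closest work is that of Majumdar and Sen [12]. For a different class of positively correlated beliefs, they show that efficient deterministic OBIC rules are dictatorial. They also exhibit a nondictatorial rule, unanimity with a status quo, which is our quorum rule with quorum $n$. Bhargava, Majumdar, and Sen [1] and Bose and Roy [2] study locally robust OBIC under top-set correlation, a class incomparable with ours. Under independent beliefs, robustness leads to dictatorship or random dictatorship, given suitable additional axioms [8, 10, 11, 14].

Goodin and List [6] extend May's theorem [13] to plurality using anonymity, neutrality, and positive responsiveness. They assume that a ballot names a single candidate, whereas we derive this restriction and anonymity from incentives. Our analysis of adjacent swaps descends from Gibbard's notion of a localized rule [5]. Turning a binding incentive constraint into identities by perturbing the belief is an idea from the literature on robust OBIC [1, 11]. Caragiannis, Procaccia, and Shah [3] showed that pairwise rules need far fewer Mallows samples than plurality. Theorem 3 makes a gap of this kind unavoidable for all TC-OBIC rules.

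## 2 Model

**Voting rules.** There are $n\ge3$ voters and a set $\mathcal A$ of $m\ge3$ candidates. Let $\mathcal L$ be the set of rankings, and let $\sigma(1)$ be the first candidate in $\sigma$. A *top segment* of $\sigma$ is the set of its first $k$ candidates, for some $0\le k\le m$.

A rule $f$ maps each profile in $\mathcal L^n$ to a lottery over $\mathcal A$. We write $f_x$ for the probability of $x$ and $f_B=\sum_{x\in B}f_x$. The vector of first-place counts, or *scores*, of a list of ballots $s$ is $\mathrm{PLU}(s)$. The vector $r^{ab}$ is $r$ with coordinates $a$ and $b$ exchanged, and $e_a$ is a unit vector. A candidate with the highest score is a *leader*, and the others *trail*.

A rule is:

- *onto* if every candidate wins surely (with probability one) at some profile;
- *unanimous* if a candidate ranked first by everyone wins surely;
- *tops-only* if it depends only on the voters' first choices;
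- *(positively) responsive* if, whenever $f_x>0$ and a voter who did not rank $x$ first moves $x$ to the top, $x$ then wins surely;
- a *dictatorship* if some fixed voter's first choice always wins surely.

Anonymity and neutrality mean symmetry in the voters and in the candidates, respectively. *Plurality* elects a uniformly random leader. Responsiveness expresses that lotteries only resolve exact ties. Plurality, Borda with random tie-breaking, and dictatorships all satisfy it.

A *quorum rule* has a quorum $Q\in\{1,\dots,n\}$ and a fixed default lottery. It agrees with plurality if some score is at least $Q$, and otherwise returns the default.

**Beliefs.** Fix a voter $i$. A distribution $\mu$ over the other $n-1$ ballots *favors* $a$ if
$$\mu[\mathrm{PLU}=r]\ \ge\ \mu[\mathrm{PLU}=r^{ab}]\qquad\text{for all } b \text{ and } r \text{ with } r_a>r_b .$$
A belief is a distribution over profiles. Following [7], it is *top-choice correlated* for $i$ if, conditional on each ranking $\sigma$ of voter $i$, it favors $\sigma(1)$.

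OBIC requires that the truthful lottery stochastically dominate that of every misreport, under the voter's conditional belief. The conditionals at different rankings can be chosen separately, and the uniform distribution favors everyone. So $f$ is TC-OBIC exactly when
$$\sum_s\mu(s)\,\big[f_B(\sigma,s)-f_B(\sigma',s)\big]\ \ge\ 0 \tag{1}$$
for every voter, all rankings $\sigma,\sigma'$, every top segment $B$ of $\sigma$, and every $\mu$ that favors $\sigma(1)$. We need not normalize $\mu$.

## 3 Quorum Rules Are TC-OBIC

The positive result adapts the pairing argument of [7, Lemma 2].

**Theorem 1.** *Every quorum rule is TC-OBIC.*

*Proof.* Suppose a voter with favorite $a$ considers voting for $b\neq a$. For $z\ne a$ and a vector $r$ of the others' scores, let $\Delta_z(r)=f_z(r+e_a)-f_z(r+e_b)$. It suffices to show that $\mathbb E_\mu\Delta_z\le0$ when $\mu$ favors $a$, since summing over $z\notin B$ gives (1) for nonempty $B$.

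First let $z=b$. If $b$ leads $r+e_a$ and meets the quorum, then $b$ wins surely at $r+e_b$. If nobody meets the quorum at $r+e_a$, then $r+e_b$ yields either the default or $b$. In the remaining case $f_b(r+e_a)=0$. Hence $\Delta_b(r)\le0$ for all $r$.

Now let $z\ne b$. Then $\Delta_z(r^{ab})=-\Delta_z(r)$, so
$$\mathbb E_\mu\Delta_z=\sum_{r:\,r_a>r_b}\big(\mu[\mathrm{PLU}=r]-\mu[\mathrm{PLU}=r^{ab}]\big)\,\Delta_z(r).$$
Fix $r$ with $r_a>r_b$. If nobody meets the quorum at $r+e_a$, the same holds at $r+e_b$. If $z$ leads $r+e_a$ and meets the quorum, it also leads $r+e_b$, and there are no new leaders. In the remaining case $f_z(r+e_a)=0$. Thus $\Delta_z(r)\le0$, and every summand is nonpositive. $\square$

## 4 No TC-OBIC Rule Is Much More Accurate than Plurality

In Lemmas 1–3, $f$ is an arbitrary TC-OBIC rule.

**Lemma 1.** *Fix a voter. Let $\sigma$ and $\sigma'$ differ by swapping adjacent candidates $a$ and $b$, let $z\notin\{a,b\}$, and put $\Delta(s)=f_z(\sigma,s)-f_z(\sigma',s)$.*

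*(a) If $\sigma(1)=\sigma'(1)$, then $\Delta(s)=0$ for all $s$.*

*(b) Otherwise, $\Delta(s)=-\Delta(s')$ whenever $\mathrm{PLU}(s')=\mathrm{PLU}(s)^{ab}$.*

*In both cases, $\Delta(s)$ depends on $s$ only through $\mathrm{PLU}(s)$.*

*Proof.* Let $T=\{\sigma(1),\sigma'(1)\}$. The top segments ending at $z$ and just above $z$ are the same in both rankings. If $\mu$ favors every member of $T$, then (1) applies to these two segments in both directions and so holds with equality. Subtracting the two equalities gives
$$\sum_s\mu(s)\Delta(s)=0. \tag{2}$$

Let $\nu(s)=2^{k(s)}$, where $k(s)$ counts the ballots in $s$ whose first choice lies in $T$. Then $\nu$ favors every member of $T$, and every inequality comparing a member with a nonmember is strict. In case (b), $T=\{a,b\}$, and the distribution of scores is invariant under exchanging $a$ and $b$.

Write $\delta_s$ for a point mass. For small $\eta>0$, every member of $T$ is still favored by $\nu+\eta\delta_s$ in case (a), and by $\nu+\eta(\delta_s+\delta_{s'})$ in case (b). Apply (2) to this measure and to $\nu$, and subtract. The final assertion follows in case (b) by fixing $s'$ and varying $s$. $\square$

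By part (a), $f_a$ takes a single value on the profiles where everyone ranks $a$ first. Call it $u_a$, and let $U=\sum_a(1-u_a)$. The rule is unanimous exactly when $U=0$.

**Lemma 2.** *If every voter has the same first choice in two profiles, then their lotteries are within total variation distance $U$.*

*Proof.* Suppose voter $j$ ranks $a$ first and swaps adjacent candidates $x,y\ne a$. By Lemma 1(a), the lottery changes by $D\cdot(e_x-e_y)$ for some number $D$, which may depend on the other ballots.

Let another voter $i$ swap $a$ with an adjacent candidate $c$, and choose $z\in\{x,y\}\setminus\{c\}$. By Lemma 1, the effect of $i$'s swap on $f_z$ depends on the other ballots only through their scores. It is therefore the same before and after $j$'s swap. Equivalently, $i$'s swap leaves $D$ unchanged.

For a profile $\pi$, let $\pi^a$ be obtained by moving $a$ to the top of every ballot. We have shown that $j$'s swap has the same effect at $\pi$ as at $\pi^a$. Now suppose $\pi$ and $\rho$ differ only in the lower positions of ballots headed by $a$. Summing over a sequence of swaps gives
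$$f(\pi)-f(\rho)=f(\pi^a)-f(\rho^a).$$
Both lotteries on the right give $a$ probability $u_a$, so their distance is at most $1-u_a$. Treating the $m$ possible first choices in turn proves the lemma. $\square$

Taking $U=0$ gives our first negative result.

**Theorem 2.** *Every unanimous TC-OBIC rule is tops-only.*

For example, no Condorcet-consistent rule is TC-OBIC when $n\neq4$. Split the first places among three candidates so that each has fewer than $n/2$. Any of the three becomes the Condorcet winner if all voters who do not rank it first rank it second.

To dispense with unanimity, we show that accurate rules have small $U$.

**Lemma 3.** *Suppose the ballots are i.i.d., each candidate $c$ is ranked first with probability $p_c>0$, and $p_a=\max_cp_c$. Then $a$ wins with probability at most $u_a$.*

*Proof.* Fix $\sigma$ with $\sigma(1)=a$. Let $v_k$ be the probability that $a$ wins when voters $1,\dots,k$ report $\sigma$ and the remaining ballots are random. For $k<n$, the voters other than $k+1$ have score vector $r$ with probability proportional to
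$$r_a(r_a-1)\cdots(r_a-k+1)\prod_c\frac{p_c^{r_c}}{r_c!}.$$
This distribution favors $a$. Apply (1) to voter $k+1$ with $B=\{a\}$ and average over $\sigma'$. This gives $v_{k+1}\ge v_k$, so $v_0\le v_n=u_a$. $\square$

Now draw a ground-truth ranking $\tau$ uniformly, and draw the ballots independently from a Mallows, Plackett–Luce, or Thurstone–Mosteller model around $\tau$. The next theorem uses one property of these models [7, Appendix A]: candidate $\tau(k)$ is ranked first with a probability $p_k$ that does not depend on $\tau$, and $p_1\ge\dots\ge p_m>0$. Let $\mathrm{err}(f)$ be the probability that the winner is not $\tau(1)$.

**Theorem 3.** *In each of these models, every TC-OBIC rule $f$ satisfies*
$$\mathrm{err}(f)\ge\frac{\mathrm{err}(\text{plurality})}{m+1}.$$
*If $f$ is also unanimous, then $\mathrm{err}(f)\ge\mathrm{err}(\text{plurality})$.*

*Proof.* Plurality is optimal among tops-only rules, by a standard likelihood comparison. Given first choices with scores $r$, the posterior probability of $\tau$ is proportional to $\prod_kp_k^{r_{\tau(k)}}$. If $r_x\ge r_y$ and $\tau(1)=y$, exchanging $x$ and $y$ in $\tau$ does not decrease this product. So every leader maximizes the posterior probability of being $\tau(1)$.

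Let $g$ rewrite each ballot below its first choice in a fixed order and then apply $f$. Since $g$ is tops-only, Lemma 2 gives
$$\mathrm{err}(\text{plurality})\le\mathrm{err}(g)\le\mathrm{err}(f)+U.$$
If $f$ is unanimous, then $U=0$. In general, Lemma 3 shows that $f$ errs with probability at least $1-u_a$ whenever $\tau(1)=a$. Hence $U\le m\cdot\mathrm{err}(f)$. $\square$

In noisy Mallows models, the incentive constraint therefore costs a factor of order at least $m$ in the error exponent. The calculation is in Appendix A.

**Corollary 1.** *In the Mallows model with dispersion $\varphi=1-\varepsilon$, where $0<\varepsilon\le1/m$, every TC-OBIC rule has error at least $e^{-5n\varepsilon^2/m}/(4m+4)$. Every Condorcet-consistent rule has error at most $m\,e^{-n\varepsilon^2/8}$.*

## 5 Other Onto Deterministic or Responsive Rules Are Not TC-OBIC

Mixtures of TC-OBIC rules, such as random dictatorship, are again TC-OBIC. Once randomization is confined to ties, the list becomes short.

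**Theorem 4.** *Let $m,n\ge3$, and let $f$ be onto and either deterministic or responsive. Then $f$ is TC-OBIC if and only if it is a dictatorship or a quorum rule. In the latter case, the default is a single candidate unless it is used only when all $m$ scores are equal.*

Sufficiency follows from Theorem 1. For necessity, assume through Lemma 8 that $f$ satisfies the hypotheses and is TC-OBIC.

The rule is unanimous. If it is responsive, start from a profile where $a$ wins surely and move $a$ to the top of each ballot, which gives $u_a=1$. If it is deterministic, Lemma 3 with uniform ballots gives $u_a>0$, so $u_a=1$. By Theorem 2, we may write $f(t)$, where $t\in\mathcal A^n$ lists the first choices, or *votes*.

**Lemma 4.** *The probability $f_z(t)$ depends only on the set of voters who vote for $z$ and on the multiset of the other candidates' scores.*

*Proof.* Fix distinct $a,b\ne z$, the set $K$ of voters who vote for $a$ or $b$, and all votes outside $K$. Let $F(S)$ be the value of $f_z$ when $S\subseteq K$ votes for $a$ and $K\setminus S$ votes for $b$. By Lemma 1(b), there are functions $d_i$ such that, for $i\in K\setminus S$,
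$$F(S\cup\{i\})-F(S)=d_i(|S|),\qquad d_i(k)=-d_i(|K|-1-k).$$
Adding two voters in either order gives $d_i(k)+d_j(k+1)=d_j(k)+d_i(k+1)$. So $d_i-d_j$ is constant, and antisymmetry forces the constant to be zero. Thus $F(S)$ depends only on $|S|$. Summing the antisymmetric increments also gives $F(S)=F(K\setminus S)$.

Consequently, $f_z$ is unchanged when two voters who do not vote for $z$ exchange votes. It is also unchanged when two rivals of $z$ exchange their supporters. These operations connect all profiles with the stated data. $\square$

**Lemma 5.** *Let $t^{ij}$ be $t$ with the votes of distinct voters $i$ and $j$ exchanged. There is a constant $w_{ij}=-w_{ji}$ such that $f(t)-f(t^{ij})=w_{ij}(e_{t_i}-e_{t_j})$ for all $t$.*

*Proof.* Let $t_i=x$ and $t_j=y\ne x$. By Lemma 4, the difference equals $E\cdot(e_x-e_y)$ for some number $E$.

Let a third voter change her vote from $a$ to $b$, where $\{a,b\}\ne\{x,y\}$, and choose $z\in\{x,y\}\setminus\{a,b\}$. By Lemma 1, her effect on $f_z$ is the same at $t$ and at $t^{ij}$, so $E$ does not change. A change between $x$ and $y$ can be routed through a third candidate. Hence $E=E(x,y)$ is independent of the other votes. Exchanging the roles of $t$ and $t^{ij}$ shows that $E(x,y)=E(y,x)$.

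For distinct $x,y,z$, display the votes of $i$, $j$, and a third voter, holding the rest fixed. Lemma 4 gives
$$E(x,y)=f_x(x,y,z)-f_x(y,x,z)=f_x(x,z,y)-f_x(z,x,y)=E(x,z).$$
Together with symmetry, this makes $E$ constant. $\square$

**Lemma 6.** *The rule $f$ is a dictatorship or is anonymous.*

*Proof.* If $f$ is not anonymous, then some $w_{ij}$ is positive. Hence $t_i$ has positive probability whenever $t_i\ne t_j$. We claim that $w_{ij}=1$. This is immediate if $f$ is deterministic.

If $f$ is responsive, take distinct $x,y,z$, and let $i$ vote for $x$, $j$ for $y$, and everyone else for $z$. Suppose some $c\ne x$ has positive probability. If $c\neq y$, let $j$ switch to $c$. If $c=y$, let a third voter switch to $c$. Now $c$ wins surely although $i$ and $j$ still disagree, a contradiction. So $x$ wins surely. By the same argument, $y$ wins surely after $i$ and $j$ exchange votes. Thus $w_{ij}=1$.

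It follows that $t_i$ wins surely whenever $t_i\ne t_j$. For any third voter $k$, applying Lemma 5 to a profile where $i,j,k$ cast distinct votes gives $w_{ik}=1$. So $i$ prevails whenever anyone disagrees with her, and unanimity covers the remaining profiles. $\square$

From now on $f$ is anonymous, so it is a function of the score vector. The *shape* of a score vector is the multiset of its $m$ entries, and its *height* is its largest entry. A shape is *flat* if all its entries are equal.

On a fixed shape $\lambda$, Lemma 4 lets us write $f_x(R)=M(x,R_x)$. Exchanging the scores of $x$ and $y$ affects no other candidate's probability. Therefore, for all entries $k,\ell$ of $\lambda$,
$$M(x,k)-M(y,k)=M(x,\ell)-M(y,\ell). \tag{3}$$

Call $\lambda$ a *plurality shape* if it is not flat and $f$ agrees with plurality on it. Call it a *$q$-shape* if candidate $q$ wins surely at every vector of that shape. By (3),
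$$M(q,k)=1\text{ and }M(y,k)=0\text{ for some }y,k\quad\Longrightarrow\quad\lambda\text{ is a $q$-shape}. \tag{4}$$
A *transfer* moves one vote from an entry to an entry that is smaller by at least two. We write $\lambda\to\lambda'$ for a transfer.

We need one more family of beliefs. Given a vector $r$ of $n-1$ votes and a candidate $c$, let $T=\{c\}\cup\{x:r_x>r_c\}$. Obtain $\tilde r$ by permuting the scores within $T$ uniformly at random. Any distribution of ballots with these random scores favors $c$. Indeed, it is symmetric within $T$, and no candidate outside $T$ ever outscores $c$. For a voter who ranks $c$ first and $z$ last, (1) with $B=\mathcal A\setminus\{z\}$ gives
$$\mathbb E\,f_z(\tilde r+e_c)\le\mathbb E\,f_z(\tilde r+e_b)\qquad\text{for all }b\text{ and all }z\ne c. \tag{5}$$

**Lemma 7.** *(a) Every shape that is not flat is a plurality shape or a $q$-shape for some $q$. (b) If $\lambda$ is a $q$-shape and $\lambda\to\lambda'$, then $\lambda'$ is a $q$-shape.*

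The proof treats responsive and deterministic rules separately and appears in Appendix B. The next lemma is a partial converse of (b).

**Lemma 8.** *Suppose the transfer $\lambda\to\lambda'$ leaves some largest entry of $\lambda$ untouched. If $\lambda$ is a plurality shape, then $\lambda'$ is not a $q$-shape for any $q$.*

*Proof.* Suppose $\lambda'$ is a $q$-shape. Choose a vector $R$ of shape $\lambda$ in which a candidate $z\ne q$ holds the untouched largest entry, and let the transfer go from $c$ to $b$. Apply (5) with $r=R-e_c$.

The left side is positive, because $\tilde r=r$ with positive probability and $z$ leads $R$. Since $r_b<r_c$, we have $b\notin T$, so $\tilde r+e_b$ always has shape $\lambda'$. The right side is therefore zero, a contradiction. $\square$

*Proof of Theorem 4.* By Lemma 6, we may assume that $f$ is anonymous. If every shape that is not flat is a plurality shape, then $f$ is plurality except possibly at the flat vector. This is a quorum rule, with $Q=n/m+1$ if $m$ divides $n$ and $Q=1$ otherwise.

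Otherwise, Lemma 7(a) provides a $q$-shape. Every shape can be brought by transfers to the unique shape whose entries differ by at most one. By Lemma 7(b), this balanced shape is a $q$-shape, and there are no $q'$-shapes with $q'\ne q$. So every shape is of exactly one of two kinds: a plurality shape or a $q$-shape.

Let $\beta_H$ have one entry $H$ and its remaining entries as equal as possible. Every shape of height $H$ reaches $\beta_H$ by transfers that leave one entry $H$ untouched. By Lemmas 7(b) and 8, these transfers preserve the kind. Thus the kind of a shape depends only on its height.

The possible heights are $\lceil n/m\rceil,\dots,n$. If $H>\lceil n/m\rceil$, the remaining entries of $\beta_H$ sum to at most $(m-1)(H-1)-1$. They are therefore all at most $H-1$, and one is at most $H-2$. So a transfer takes $\beta_H$ to height $H-1$.

By Lemma 7(b), the $q$-shapes are then exactly those of height below some threshold $Q$. Unanimity gives $Q\le n$. Hence $f$ is the quorum rule with quorum $Q$ and default $q$. $\square$

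**Corollary 2.** *Let $f$ be onto, TC-OBIC, and not a dictatorship.*

*(a) If $f$ is responsive and neutral, it is plurality.*

*(b) If $f$ is deterministic, there are $Q>n/2$ and a candidate $q$ such that $f$ elects the candidate with at least $Q$ votes if there is one, and $q$ otherwise.*

*(c) If $f$ is deterministic and Pareto efficient, then $m=3$, $n$ is odd, and $Q=(n+1)/2$.*

*Proof.* (a) A neutral default must be uniform. By Theorem 4, it is then used only when all scores are equal, where it agrees with plurality.

(b) Give two candidates $\lfloor n/2\rfloor$ votes each, and give any remaining vote to a third. The leaders are tied, so determinism requires that they miss the quorum and that the default be a single candidate.

(c) Let everyone rank $q$ last and split the votes evenly among the other candidates. Efficiency requires $Q\le\lceil n/(m-1)\rceil$. Together with $Q>n/2$, this leaves only the stated case. $\square$

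The exception in (c) does occur. With three candidates and $n$ odd, if nobody has a majority then every candidate has a vote, so the default is not Pareto dominated.

We close with two robustness checks, proved in Appendices C and D. The first shows that smaller classes of beliefs already force our conclusions.

**Proposition 1.** *(a) If a rule is OBIC for every common prior that is top-choice correlated for all voters, then it is TC-OBIC.*

*(b) Theorem 2 and the responsive case of Theorem 4 remain true if OBIC is required only for top-choice correlated beliefs whose conditionals are within a fixed total variation distance $\varepsilon>0$ of uniform.*

*(c) For anonymous rules, the same two results remain true if OBIC is required only for top-choice correlated beliefs whose conditionals are mixtures of i.i.d. distributions.*

The second concerns the remark in [7, Section 2] that its results carry over to deterministic tie-breaking. The positive result there is stated for uniform tie-breaking, and it does not carry over.

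**Proposition 2.** *Let $n\ge4$. Plurality with ties broken by a fixed order of the candidates is not OBIC for the confident or unconfident Mallows beliefs of [7] when $\varphi<1$ is sufficiently close to $1$.*

## 6 Discussion

For the full class of top-choice correlated beliefs, the theorem of Halpern, Li, and Procaccia is close to the best possible. Among onto deterministic or responsive rules, the only alternatives to plurality are to add a quorum or to appoint a dictator. Unrestricted randomization cannot improve plurality's error exponent in the three noise models.

Our proofs use the freedom that the class leaves in beliefs about lower positions. They do not classify the rules that are OBIC only for the parametric beliefs of [7]. They do show that a unanimous rule that uses full rankings needs an assumption on beliefs beyond top-choice correlation. We have not described all randomized TC-OBIC rules, and we do not know whether the factor $m+1$ in Theorem 3 can be replaced by a constant.

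# Appendix

## A Proof of Corollary 1

In the Mallows model, a ranking with $d$ inversions relative to $\tau$ has probability proportional to $\varphi^d$, and $p_k$ is proportional to $\varphi^{k-1}$. Since $\varepsilon\le1/m\le 1/3$, we have $p_1\le1/(m\varphi^{m-1})\le e/m$ and $\ln(1/\varphi)\le3\varepsilon/2$.

Pair each $\tau$ with the ranking obtained by swapping its first two candidates. The Kullback–Leibler divergence between the two distributions of one voter's first choice is
$$(p_1-p_2)\ln(p_1/p_2)=p_1\,\varepsilon\ln(1/\varphi)\le5\varepsilon^2/m.$$
The Bretagnolle–Huber inequality [9, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Averaging over the pairs gives $\mathrm{err}(\text{plurality})\ge\frac14e^{-5n\varepsilon^2/m}$. Theorem 3 now gives the lower bound.

For the upper bound, fix $x\ne\tau(1)$. If a ballot ranks $x$ above $\tau(1)$, exchanging them lowers its number of inversions by at least one. So each voter prefers $\tau(1)$ to $x$ with probability at least $1/(1+\varphi)\ge\frac12+\frac\varepsilon4$. By Hoeffding's inequality and a union bound, $\tau(1)$ fails to be the Condorcet winner with probability at most $me^{-n\varepsilon^2/8}$. $\square$

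## B Proof of Lemma 7

**Responsive rules.** We first show:

$(*)$ If $q$ wins surely at $R$ and is not the unique leader, then the shape of $R$ is a $q$-shape.

Let $y\ne q$ be a leader, with score $H$. Then $M(y,H)=0$. Moving $H-R_q$ votes from $y$ to $q$ exchanges their scores, and $q$ still wins surely. So $M(q,H)=1$, and (4) applies.

For (b), let $q$ hold the entry that receives the transferred vote. After the transfer, $q$ wins surely and does not outscore the donor. Apply $(*)$.

For (a), let $\lambda$ have height $H$ and not be flat. Suppose first that trailing candidates always have probability zero on $\lambda$. Then (3) shows that $M(x,H)$ is independent of $x$, so $\lambda$ is a plurality shape.

Otherwise, $M(q,k)>0$ for some $q$ and some $k<H$. Moving $H-k$ votes from a leader to $q$ gives $M(q,H)=1$. Hence $M(y,\ell)=0$ for all $y\ne q$ and all entries $\ell<H$. By (3), $M(q,\ell)=M(q,k)>0$ for all such $\ell$.

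Now take $R$ of shape $\lambda$ in which three distinct candidates $y$, $c$, and $q$ hold the largest, second-largest, and smallest entries, respectively. Then $f_q(R)>0$, so unanimity implies $R_c>0$. Move one vote from $c$ to $q$. Then $q$ wins surely without outscoring $y$, so by $(*)$ the new shape is a $q$-shape.

Next, exchange the scores of $q$ and $c$, so that $q$ has $R_c-1$ votes and $c$ has $R_q+1$. Candidate $q$ still wins surely. Moving one vote from $c$ to $q$ returns us to shape $\lambda$, with $q$ winning surely and not outscoring $y$. By $(*)$, $\lambda$ is a $q$-shape.

**Deterministic rules.** We first show:

$(**)$ If $z$ wins at $R$ and $R_c>R_z$, then $z$ wins at $R-e_c+e_z$.

Apply (5) with $r=R-e_c$ and $b=z$. The left side is positive. Since $z\notin T$, Lemma 4 shows that the right side equals $f_z(r+e_z)$. This value is positive and hence equals $1$.

By (4), on a shape that is not a $q$-shape for any $q$, the value $M(x,k)$ is independent of $x$. Call such a shape *symmetric*. On it, the winner is whoever holds a particular score, and that score occurs exactly once.

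Suppose the winner trails on some symmetric shape. Choose such a shape $\lambda$ whose winning score $k$ is as large as possible, and let $H>k$ be its height. Move a vote from a leader to the winner, obtaining a shape $\lambda'$. By $(**)$, every candidate wins on $\lambda'$ when holding $k+1$, so $\lambda'$ is symmetric.

By the choice of $k$, the entry $k+1$ is the unique largest entry of $\lambda'$. Thus $k+1>H-1$, which gives $H=k+1$ and $\lambda'=\lambda$. But then both $k$ and $k+1$ are winning scores on $\lambda$, a contradiction. So every symmetric shape has a unique leader, who wins. This proves (a).

For (b), let $q$ hold the receiving entry. By $(**)$, $q$ wins after the transfer, and it is not the unique leader. The new shape is therefore not symmetric, so it is a $q$-shape. $\square$

## C Proof of Proposition 1

(a) Fix a voter $i$, a ranking $\sigma$, and a distribution $\mu$ favoring $\sigma(1)$. Define a prior $P_0$ as follows. Draw the first choices $t\in\mathcal A^n$ with probability proportional to $\sum_c2^{\mathrm{PLU}_c(t)}$. Complete the ballots independently and uniformly, except that voter $i$ is never given $\sigma$. This is possible because $(m-1)!\ge2$.

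Condition on any voter's ranking of positive probability, with first choice $a$. The others then have scores $r$ with probability proportional to
$$\frac{(n-1)!}{\prod_c r_c!}\Big(2^{r_a}+\sum_c2^{r_c}\Big).$$
All the inequalities for favoring $a$ are strict.

Let $P=(1-\eta)P_0+\eta(\delta_\sigma\otimes\mu)$. For small $\eta>0$, strictness makes $P$ top-choice correlated for every voter other than $i$. Voter $i$ has conditional $\mu$ at $\sigma$ and her $P_0$-conditional at every other ranking. So $P$ is top-choice correlated for everyone, and OBIC under $P$ gives (1) for $\mu$.

(b) The proofs of these two results use (1) only when $B$ is a top segment of both $\sigma$ and $\sigma'$. This is clear in Lemma 1. In Lemma 8 we have $b\ne z$, so the misreport can keep $z$ last. Lemma 3 and $(**)$ are not needed.

For such $B$, (1) holds with equality under the uniform distribution $\nu$, which favors every candidate. Hence (1) for $(1-\eta)\nu+\eta\mu$, with any small $\eta>0$, implies (1) for $\mu$.

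(c) For an anonymous rule, we may symmetrize $\mu$ over the other voters. The mixtures of i.i.d. distributions form a convex set that is invariant under relabeling candidates. This set has nonempty interior among the exchangeable distributions, because the monomials of degree $n-1$ are linearly independent on the simplex.

Average an interior point over all relabelings to obtain an interior point $\nu$ that favors every candidate. For small $\eta$, the distribution $(1-\eta)\nu+\eta\mu$ is still a mixture of i.i.d. distributions. The argument of (b) now applies. $\square$

## D Proof of Proposition 2

As $\varphi\to1$, the conditionals of both kinds of Mallows belief converge to the uniform distribution. It therefore suffices to find a strict violation of (1) under uniform ballots.

Let $b,c,a$ be the first three candidates in the tie-breaking order, in that order. Consider a voter who ranks $a$ first and $c$ last, and let $r$ be the others' scores. Condition on $r_c=k$ and on the scores outside $\{a,b,c\}$. If any of the latter exceeds $k$, then $c$ loses whether she votes for $a$ or for $b$.

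Otherwise, let $h=r_a+r_b$, so that $r_a\sim\mathrm{Bin}(h,1/2)$. Then:

- if she votes for $a$, candidate $c$ wins exactly when $h-k+1\le r_a\le k-1$;
- if she votes for $b$, candidate $c$ wins exactly when $h-k+2\le r_a\le k$.

Both intervals are empty if $h>2k-2$. Otherwise, the first probability minus the second is
$$2^{-h}\left[\binom h{k-1}-\binom hk\right].$$
This is zero for $h<k-1$ and positive for $k-1\le h\le2k-2$.

For $n\ge4$, the positive case occurs with positive probability: take $k=\lfloor n/2\rfloor$, $h=n-1-k$, and no votes outside $\{a,b,c\}$. So voting for $b$ strictly lowers the probability of her worst candidate, which violates (1) with $B=\mathcal A\setminus\{c\}$. $\square$
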